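# A Near-Optimal Batch Auction for Small Cloud Container Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A batch auction collects bids for $\theta$ time slots and then decides on them together. Ma, Zhou and Li proposed such an auction for container jobs and stated a logarithmic competitive ratio that does not improve with $\theta$. We quantify how much batching helps. Suppose that there are $R$ resource types, unit valuations vary by a factor of at most $\rho$, deadlines lie within $L=K\theta$ slots, and jobs are small relative to capacity. Let $\Lambda=\rho LR\ln(eLR)$. We give an auction with competitive ratio at most $K(1-\Lambda^{-1/K})+9$. It is truthful in expectation, never exceeds capacity, and runs in expected polynomial time for arbitrary container graphs. If $L$ is large, the horizon is at least $3L$, $R\le\sqrt L$ and $\ln\rho\le L^{1/3}$, then no randomized batch algorithm has ratio below $K(1-\Lambda^{-1/K})-10$. We also show that the earlier bound fails as stated. Under a stronger valuation assumption that repairs its proof, a variant of our auction has a strictly smaller ratio.

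## I. Introduction

A containerized cloud job consists of sub-tasks with different resource demands, linked by precedence constraints. Its owner can often wait for an admission decision, so a provider may compare many bids before committing capacity.

Ma, Zhou and Li [1] introduced batch auctions for this setting. Their main theorem states a competitive ratio $k$ for infinitesimal demands, where

$$k-1=\ln(k\rho/\sigma).$$

Here $\rho$ is the spread of unit valuations and $\sigma$ is a resource occupation rate. The batch interval does not appear in this bound, and optimizing it is left open in [1].

Let every deadline lie within $L=K\theta$ slots of the decision, so that at most $K$ batches compete for any slot. Define

$$\Psi_K(z)=K\left(1-z^{-1/K}\right),\qquad \Lambda=\rho LR\ln(eLR).$$

This work makes three contributions.

***First***, we give an auction with ratio at most $\Psi_K(\Lambda)+9$ (Theorem 4). It requires the explicit small-demand condition (5), but no assumption on occupation. The ratio is at most $K+9$ however large $\rho$ is, whereas $k$ grows like $\ln\rho+\ln\ln\rho$. The auction is randomized and truthful in expectation. Its expected running time is polynomial for every container graph, while that of [1] is exponential in the number of containers.

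***Second***, we prove a lower bound of $\Psi_K(\Lambda)-10$ for all randomized batch algorithms (Theorem 5). It holds for large $L$, horizon at least $3L$ and $R\le\sqrt L$, provided that $\ln\rho\le L^{1/3}$ or $\theta\ge L^{1/10}$. In this range the optimal ratio is determined up to an additive constant.

***Third***, we show that the theorem of [1] is false as stated, and that a promise of constant occupation cannot remove the dependence on $L$ (Section VI-A). Its proof, which needs $k>2$, can be repaired by a stronger valuation assumption. Under that assumption, and for small enough demands, we come arbitrarily close to the ratio

$$\frac{k}{k-1}\max\left\{1,\;K\left(1-e^{-(k-1)/K}\right)\right\}<k$$

(Theorem 7).

The gain comes from clearing each batch as a market. Raising a resource price from $y$ to $y'$ by serving bids one at a time uses capacity proportional to $\ln(y'/y)$. Clearing the batch at one price uses capacity proportional to only $1-y/y'$. A small discount replaces the occupation assumption and is withdrawn once prices are high. A very expensive slot pays, in the analysis, for all jobs lost near it.

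Section II reviews related work and Section III gives the model. Sections IV and V present and analyze the auction. Section VI compares it with [1], and Section VII concludes.

## II. Related Work

Exponential prices that start at zero go back to Awerbuch *et al.* [2], and Buchbinder and Naor [3] analyze them by the primal-dual method. Our discount plays the role of that zero start. For one knapsack with small items and immediate decisions, the optimal ratio is $1+\ln\rho$ [4].

For jobs with departures, Sun *et al.* [5] and Amidu *et al.* [6] obtain ratios logarithmic in the spreads of values and durations. Like [5], we use the fact that a job interacts only with nearby slots. Ekbatani *et al.* [7] study many servers and constant-demand jobs that start immediately. For integer durations up to $D$, they prove an upper bound of $\ln(\rho D)+\ln\ln\max\{\rho,D\}+O(1)$ and a lower bound of $\ln(\rho D)+\Omega(1)$. These works have no container graphs, and their ratios do not improve with batching.

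On batching, Feng and Niazadeh [8] obtain the optimal fraction $1-(1-1/K)^K$ for $K$-stage matching and for configuration allocation with free disposal. We borrow their idea of solving a regularized program in each stage and using its multipliers as dual variables. Our commitments, however, cannot be disposed of. For a single inventory, expressions like $\Psi_K$ arise in one-way trading with a known horizon [9], and sums of terms $1-y/y'$ arise in the booking limits of Ball and Queyranne [10].

On implementation, we follow Lavi and Swamy [11] in combining fractional VCG payments with a lottery. The schedule polytope is a known one from project scheduling [12]. The rounding is a form of binary-digit rounding [13], [14]. We include proofs of the versions we need.

## III. The Container Auction Model

There are $R$ resource types with capacities $C_r$, and $T$ time slots. Job $i$ has an arrival time $t_i$, a deadline $d_i$, a bid $B_i$ and an acyclic container graph. Its container $m$ needs $N_{im}$ slots and uses $h^r_{im}\ge0$ units of resource $r$ while running. As in [1], only the value of the job is private.

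Batch $q$ consists of the jobs with $\lceil t_i/\theta\rceil=q$. A *schedule* gives each container $N_{im}$ distinct slots in $[q\theta,d_i]$, all later than the slots of its predecessors. Let $\Gamma_i$ be the set of schedules of job $i$. Jobs with no schedule are discarded. Decisions on a batch are final and are made before the next batch is seen.

We assume $d_i<q\theta+L$, where $L=K\theta$ for an integer $K$. The choice $K=\lceil T/\theta\rceil$ is always valid. As in [1], the provider knows bounds

$$0<F_r\le \frac{B_i}{\sum_m N_{im}h^r_{im}}\le D_r\quad\text{for all }i,r, \tag{1}$$

and we put $\rho=\max_r D_r/F_r$.

| Symbol | Meaning |
|---|---|
| $c=(r,t)$ | a *cell*: resource $r$ in slot $t$ |
| $W_q$ | the *window* of batch $q$: cells with $q\theta\le t<q\theta+L$ |
| $n=LR$ | number of cells in a window |
| $f_{iS}(c)$ | fraction of cell $c$ used by schedule $S\in\Gamma_i$ |
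| $\eta$ | upper bound on every $f_{iS}(c)$ |

A cell lies in at most $K$ windows. It shares a window with fewer than $2n$ cells, itself included.

The benchmark OPT is the value of the compact exponential ILP of [1]:

$$\max\sum_{i,S}B_ix_{iS}\quad\text{s.t.}\quad\sum_{i,S}f_{iS}(c)x_{iS}\le1\ \ \forall c,\qquad\sum_Sx_{iS}\le1\ \ \forall i,\qquad x_{iS}\in\{0,1\}.$$

An algorithm is $a$-*competitive* if its expected welfare ALG satisfies $a\cdot\mathrm{ALG}\ge\mathrm{OPT}$ on every instance. An auction is *truthful in expectation* if bidding the true value maximizes each user's expected utility, whatever the others bid.

For the upper bound, choose the unit of money so that $\min_rF_rC_r=R$.

**Lemma 1.** *(a) $B_i\ge\sum_cf_{iS}(c)$ for every $S\in\Gamma_i$. (b) Jobs that are feasibly scheduled within a set of $s$ slots have total value at most $\rho Rs$.*

*Proof:* By (1), $B_i\ge R\sum_tf_{iS}(r,t)$ for every $r$. Averaging over $r$ gives (a). For the $r$ minimizing $F_rC_r$ we have $B_i\le\rho R\sum_tf_{iS}(r,t)$. Summing over jobs gives (b). ∎

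We use the following elementary facts, valid for $z,z'\ge1$:

$$\ln z-\frac{\ln^2z}{2K}\le\Psi_K(z)\le\min\{K,\ln z\},\qquad\Psi_K(zz')\le\Psi_K(z)+\ln z'. \tag{2}$$

If $0<y_0\le\dots\le y_s$ and $s\le K$, then

$$\sum_{j=1}^s\left(1-\frac{y_{j-1}}{y_j}\right)\le\Psi_K(y_s/y_0). \tag{3}$$

To see (3), pad the sum to $K$ terms with ratios equal to 1 and apply the AM-GM inequality.

## IV. A Batch Auction for Social Welfare Maximization

### A. The Batch Algorithm

The parameters are

$$a=\lceil\Psi_K(\Lambda)\rceil+8,\quad\delta=\frac1{\lceil4\ln(en)\rceil},\quad\lambda=(1+\delta)^2,\quad M=2K,\quad H=3n,\quad P=3\rho n. \tag{4}$$

We assume that demands satisfy

$$\eta\le\frac1{64\beta Ka^2},\qquad\text{where }\beta=2\lceil\ln4n\rceil. \tag{5}$$

Every cell has a price *level* $y_c$, initially $\delta$.

**Algorithm 1 (processing batch $q$).**

1. If some $c\in W_q$ has $y_c\ge P$, reject the whole batch. Otherwise call the batch *open* and continue.
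2. Set the discount $\gamma=\delta$ if $y_c<H$ for all $c\in W_q$, and $\gamma=0$ otherwise. Set $\lambda_c=\lambda$ if $y_c<H$, and $\lambda_c=1$ otherwise.
3. Each $c\in W_q$ supplies $M+1$ lots of size $\lambda_c/(aM)$. Their list prices are $\ell_{c0}=y_c$ and $\ell_{cj}=y_cM/(M-j+1)$ for $1\le j\le M$.
4. Solve the following LP over the jobs of the batch:

$$\begin{aligned}\max\ \ &\sum_{i,S}B_ix_{iS}-\sum_{c,j}(\ell_{cj}-\gamma)z_{cj}\\ \text{s.t. }\ &\sum_{i,S}f_{iS}(c)x_{iS}=\sum_jz_{cj}\quad\forall c\in W_q,\\&\sum_Sx_{iS}\le1,\qquad x_{iS}\ge0,\qquad0\le z_{cj}\le\frac{\lambda_c}{aM}.\end{aligned} \tag{6}$$

5. Let $\pi_c$ be the clearing prices of Lemma 2. Replace $y_c$ by the least number $y'_c=y_c(1+1/M)^\nu$, with $\nu\ge0$ an integer, such that $y'_c\ge\pi_c$.
6. Choose winners and schedules by rounding $x$ as in Lemma 3.
7. Let $Z$ be the value of (6), let $Z_{-i}$ be its value without job $i$, and let $x_i=\sum_Sx_{iS}$. Put $p_i=Z_{-i}-Z+B_ix_i$. A winner pays $p_i/x_i$, and a loser pays nothing.

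Write $\Delta_c=\sum_{i,S}f_{iS}(c)x_{iS}$ for the fractional load of the batch. The levels depend only on the LP solutions, so they are not random.

### B. Sub-algorithms

The first sub-algorithm solves (6). The scheduling problem shown to be NP-hard in [1] includes residual capacity constraints. The set $\Gamma_i$ has none, because our lots enforce capacity.

**Lemma 2.** *In time polynomial in $L$ and the size of the data, one can compute an optimal solution of (6) with polynomial support, and prices $\pi_c$, with the following properties.*

*(a) Lots with $\ell_{cj}<\pi_c$ are sold out, and lots with $\ell_{cj}>\pi_c$ are unsold.*

*(b) With $u_i=\max\{0,\max_S[B_i-\sum_c(\pi_c-\gamma)f_{iS}(c)]\}$,*

$$\sum_{i,S}B_ix_{iS}=\sum_iu_i+\sum_c(\pi_c-\gamma)\Delta_c.$$

*Proof:* Split each container into a chain of one-slot operations. Write $o\prec o'$ if $o$ must precede $o'$. Let $\xi_{o,t}$ be the total weight of the schedules of job $i$ that run $o$ by slot $t$. Then

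$$0=\xi_{o,q\theta-1}\le\dots\le\xi_{o,d_i}=x_i\le1,\qquad\xi_{o',t}\le\xi_{o,t-1}\ \text{ for }o\prec o'.$$

The job's load on $(r,t)$ is $\sum_o(h_o^r/C_r)(\xi_{o,t}-\xi_{o,t-1})$.

Conversely, take any $\xi$ satisfying these constraints. For $\zeta\in(0,x_i]$, run each $o$ in the first slot $t$ with $\xi_{o,t}\ge\zeta$. This is a valid schedule, and only polynomially many schedules arise. Weighting each by the length of its interval of $\zeta$ reproduces $x_i$ and all loads. Hence (6) is equivalent to an LP of polynomial size.

Let $\pi_c-\gamma$ be optimal multipliers for the load equalities of that LP. By duality, an optimal solution maximizes

$$\sum_{i,S}\Big(B_i-\sum_c(\pi_c-\gamma)f_{iS}(c)\Big)x_{iS}+\sum_{c,j}(\pi_c-\ell_{cj})z_{cj}$$

subject to the remaining constraints. This problem separates over lots and jobs, which gives (a) and (b). ∎

The second sub-algorithm rounds with exact probabilities and a load bound that always holds.

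**Lemma 3.** *In expected polynomial time, one can give each job at most one schedule so that job $i$ receives $S$ with probability exactly $x_{iS}$. In every outcome, the resulting loads $\hat\Delta_c$ satisfy*

$$\sqrt{\hat\Delta_c}\le\sqrt{\Delta_c}+2\sqrt{\beta\eta}.$$

*Proof:* Add an empty schedule so that each job's weights sum to 1. Choose the least $j^*$ such that $2^{j^*}$ is at least the number of positive weights.

For each job, lay its weights end to end on $[0,1)$ and overlay a uniformly shifted grid of spacing $2^{-j^*}$. Replace each weight by $2^{-j^*}$ times the number of grid points in its interval. This preserves sums and expectations. Each weight changes by at most $2^{-j^*}$, so each load grows by at most $\eta$.

Now let $j$ run from $j^*$ down to 1. Suppose that all weights are multiples of $2^{-j}$, with loads $\Delta^{(j)}_c$. Each job has an even number of odd multiples, which we pair up. For a pair $p=(S,S')$ of job $i$, put $v_p=f_{iS}-f_{iS'}$. Every paired weight is at least $2^{-j}$, so

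$$\sum_pv_p(c)^2\le\eta2^j\Delta_c^{(j)}.$$

Draw independent uniform signs $\chi_p$, repeating until

$$\Big(\sum_p\chi_pv_p(c)\Big)^2\le\beta\sum_pv_p(c)^2\quad\text{for all }c\in W_q.$$

By Hoeffding's inequality, a trial fails with probability at most $2ne^{-\beta/2}\le1/2$. The test is invariant under $\chi\mapsto-\chi$, so the accepted signs have mean zero.

Move weight $\chi_p2^{-j}$ from $S'$ to $S$. Expectations are preserved, and all weights become nonnegative multiples of $2^{-(j-1)}$. Each load grows by at most $(\beta\eta2^{-j}\Delta_c^{(j)})^{1/2}$, so its square root grows by at most $\frac12(\beta\eta2^{-j})^{1/2}$.

At the end all weights are integral. Since $\beta\ge4$, the square root has grown in total by at most

$$\sqrt\eta+\tfrac12\sqrt{\beta\eta}\sum_{j\ge1}2^{-j/2}\le2\sqrt{\beta\eta}.\qquad∎$$

## V. Analysis of the Auction

### A. Truthfulness

**Theorem 1.** *Algorithm 1 is truthful in expectation. Every winner pays between zero and its bid.*

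*Proof:* The feasible region and the lot prices of (6) do not depend on the bids in the current batch. If user $i$ has true value $v_i$, its expected utility is

$$\big[v_ix_i+(Z-B_ix_i)\big]-Z_{-i}.$$

The bracket is the objective of (6) at the chosen solution, with $v_i$ in place of $B_i$. Bidding $v_i$ maximizes it, and $Z_{-i}$ does not depend on $B_i$.

Clearly $Z_{-i}\le Z$. Also $Z_{-i}\ge Z-B_ix_i$, because we can remove job $i$ and return its share of the lots, whose costs $\ell_{cj}-\gamma$ are nonnegative. Thus $0\le p_i\le B_ix_i$. ∎

### B. Feasibility and Running Time

The next lemma is a batch counterpart of the allocation-price relation in [1].

**Lemma 4.** *In an open batch, every $c\in W_q$ satisfies*

$$\lambda_c(y'_c-y_c)\le a\pi_c\Delta_c\qquad\text{and}\qquad a\Delta_c\le\lambda_c\Big(1-\frac{y_c}{y'_c}+\frac2M\Big).$$

*Proof:* Suppose that $\pi_c\le y_c$. Then $y'_c=y_c$. At most lots 0 and 1 are sold, and nothing is sold unless $\pi_c=y_c>0$. Both claims follow.

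Otherwise let $\tau=1-y_c/\pi_c\in(0,1)$. For $j\ge1$, we have $\ell_{cj}<\pi_c$ exactly when $j-1<M\tau$, and $\ell_{cj}\le\pi_c$ exactly when $j-1\le M\tau$. Counting lot 0 as well, Lemma 2(a) gives

$$\tau+\frac1M\le\frac{a\Delta_c}{\lambda_c}\le\tau+\frac2M.$$

Moreover $\pi_c\le y'_c\le(1+1/M)\pi_c$. Hence $y'_c-y_c\le\pi_c(\tau+1/M)$ and $\tau\le1-y_c/y'_c$, which prove the two claims. ∎

**Theorem 2.** *Under (5), Algorithm 1 respects all capacities, for all bids and all outcomes of the rounding.*

*Proof:* Fix a cell. Let $\delta=y_0\le\dots\le y_s$ be its successive levels over the $s\le K$ open batches whose windows contain it. Let $w$ be its total fractional load, and put $\tau_j=1-y_{j-1}/y_j<1$. We may assume $s\ge1$.

The last of these batches is open, so $y_{s-1}<P$. By (3), $\sum_j\tau_j\le1+\Psi_K(P/\delta)$.

The batches with $y_{j-1}<H$ form a prefix, and all but the last of them end below $H$. Since $\tau_j\le\ln(y_j/y_{j-1})$, their $\tau_j$ sum to at most $1+\ln(H/\delta)$. Lemma 4 with $M=2K$ therefore gives

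$$aw\le\Psi_K(P/\delta)+2+(\lambda-1)\big(\ln(H/\delta)+2\big).$$

Let $b=\ln(en)\ge1$, so that $4b\le1/\delta\le5b$. Then

$$P/\delta\le15\Lambda,\qquad\lambda-1\le\frac9{16b},\qquad\ln(H/\delta)+2\le2b+\ln15\le4.71\,b.$$

By (2), $aw\le\Psi_K(\Lambda)+2.71+2+2.65\le a-\frac12$.

By Lemma 3 and Minkowski's inequality over at most $K$ batches, the square root of the actual load is at most

$$\sqrt w+2\sqrt{K\beta\eta}\le\Big(1-\frac1{4a}\Big)+\frac1{4a}=1.\qquad∎$$

**Theorem 3.** *For arbitrary acyclic container graphs, Algorithm 1 runs in expected time polynomial in $L$ and the input size.*

*Proof:* Every level entering (6) has the form $\delta(1+1/M)^\nu<P$, so it has polynomial bit length. A batch needs one LP for the allocation, one LP per payment, and one rounding. Lemmas 2 and 3 now apply. ∎

### C. Competitive Ratio

Let $\bar y_c$ be the final level of $c$. Call $c$ *hot* if $\bar y_c\ge H$. Define

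$$\kappa_c=\begin{cases}\bar y_c&\text{if $c$ shares a window with a hot cell,}\\ \bar y_c-\delta&\text{otherwise.}\end{cases}$$

These numbers are nonnegative, and a hot cell falls under the first case. Put $u_i=0$ for jobs in batches that are not open.

**Lemma 5.** $a\cdot\mathrm{ALG}\ge\sum_iu_i+\sum_c\kappa_c$.

*Proof:* By Lemma 3, an open batch has expected welfare $X=\sum_{i,S}B_ix_{iS}$. Lemma 1(a) gives $\sum_c\Delta_c\le X$. By Lemmas 2(b) and 4,

$$(1+\gamma)X\ge\sum_iu_i+\sum_c\pi_c\Delta_c\ge\sum_iu_i+\frac1a\sum_c\lambda_c(y'_c-y_c).$$

If $y_c<H$, then $\lambda_c/(1+\gamma)\ge1+\delta$. If $y_c\ge H$, then $\gamma=0$ and $\lambda_c=1$. Multiplying by $a/(1+\gamma)\ge1$ yields

$$aX\ge\sum_iu_i+\sum_c(y'_c-y_c)+\delta\sum_{c:\,y_c<H}(y'_c-y_c).$$

Sum over batches. The middle term becomes $\sum_c(\bar y_c-\delta)$. Each hot cell contributes at least $\delta(H-\delta)\ge2n\delta$ to the last term. This pays the extra $\delta$ for every cell that shares a window with it. ∎

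**Theorem 4.** *Under (1) and (5), Algorithm 1 has competitive ratio at most*

$$a\le K\left(1-\Lambda^{-1/K}\right)+9,\qquad\Lambda=\rho LR\ln(eLR).$$

*Proof:* Let $\mathcal C=\{c:\bar y_c\ge P\}$. All these cells are hot. Split the jobs of an optimal solution into two classes.

The first class consists of the jobs whose window meets $\mathcal C$. They run within a set of at most $2L|\mathcal C|$ slots. By Lemma 1(b), their total value is at most

$$2\rho n|\mathcal C|\le\sum_{c\in\mathcal C}\kappa_c.$$

Any other job $i$ belongs to an open batch, in which $\pi_c\le\bar y_c$ throughout the window. If that batch had $\gamma=\delta$, then $\pi_c-\gamma\le\kappa_c$. If it had $\gamma=0$, its window contains a hot cell, and again $\pi_c-\gamma\le\kappa_c$. So the schedule $S$ of job $i$ in the optimal solution satisfies

$$B_i\le u_i+\sum_{c\notin\mathcal C}\kappa_cf_{iS}(c).$$

By the capacity constraints, the second class has value at most $\sum_iu_i+\sum_{c\notin\mathcal C}\kappa_c$. Adding the two classes and applying Lemma 5 gives $\mathrm{OPT}\le a\cdot\mathrm{ALG}$. ∎

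### D. A Matching Lower Bound

**Theorem 5.** *There is an absolute constant $L_0$ with the following property. Let $L\ge L_0$, $T\ge3L$ and $R\le\sqrt L$, and suppose that $\ln\rho\le L^{1/3}$ or $\theta\ge L^{1/10}$. Let $C_r=F_r=1$ and $D_r=\rho$. Then, for every $\eta>0$, every randomized batch algorithm has competitive ratio at least $\Psi_K(\Lambda)-10$.*

*Proof:* We may assume $K\ge12$, since otherwise the bound is at most 1. We construct a random instance. Throughout, $L$ is large.

*Step 1: rounds.* Let $K'=\min\{K,\lceil\ln^2\Lambda\rceil\}\ge12$ and $\theta'=\lfloor K/K'\rfloor\theta$. Then $L/2\le K'\theta'\le L$. Either of the two alternative hypotheses gives $\theta'\ge L^{1/10}$.

*Period* $j$ consists of the slots in $[j\theta',(j+1)\theta')$. *Round* $j$ is the batch decided at slot $j\theta'$. Its jobs will span periods $j,\dots,j+K'-1$. All other batches are empty. Put

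$$g=\Lambda^{1/K'},\qquad\epsilon=1-\frac1g,\qquad J=\Big\lceil\frac{\ln L}{30\ln g}\Big\rceil\le K',\qquad G=\frac{\rho L}8.$$

By (2), $\Psi_K(\Lambda)-\frac12\le K'\epsilon\le\ln\Lambda$.

*Step 2: core slots and offers.* For $1\le i\le J$, let

$$s_i=\big\lfloor ig^{i-1}-(i-1)g^{i-2}\big\rfloor=\big\lfloor g^{i-1}(1+(i-1)\epsilon)\big\rfloor\ge1.$$

Since $\epsilon\le\ln g$ and $g^{J-1}\le L^{1/30}$,

$$\tfrac12i\epsilon g^{i-1}\le s_i\le L^{1/15}\le\frac{\theta'}2,\qquad\sum_{i\le j}s_i\le jg^{j-1}\quad(j\le J). \tag{7}$$

Choose $s_i$ *core* slots in period $i+K'-1$. Their $Rs_i$ cells form *group* $i$, which is accessible in rounds $i,\dots,i+K'-1$. Every round spans at least $L/4$ slots that are not core.

An *offer* consists of a set $A$ of accessible core cells and a value $B\ge\max_r|A_r|$, where $A_r$ is the part of $A$ in resource $r$. It uses the whole capacity of $A$ and no other core cell. It also spreads $\max\{0,B/\rho-|A_r|\}$ units of each resource $r$ evenly over the round's non-core slots. Its total use of each resource lies in $[B/\rho,B]$, so (1) holds.

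We realize an offer as many identical small jobs. Each is a chain of $K'\theta'$ one-slot containers and so has only one schedule. Offers with disjoint core sets and total value at most $2G$ can be accepted together, because they load each non-core cell by at most $(2G/\rho)/(L/4)=1$.

*Step 3: the random input.* For a cell $c$ of group $i$, let

$$\mu_c=\frac1{Rs_i},\qquad v_c(j)=\mu_cg^{j-1}.$$

Call round $j$ *eligible* for $c$ if $i\le j<i+K'$ and $v_c(j)\le G$. Let $K_i$ be the number of such rounds.

Let $j_0$ be the least integer with $g^{j_0-1}\ge RL^{1/15}$, so that $j_0>J$. Let $Y=Jg^{j_0-1}$. We have $\Lambda\le(\rho L)^2$, hence $g\le(\rho L)^{1/6}$, and therefore

$$Y\ln^2\Lambda\le K'gRL^{1/15}\ln^2\Lambda=O\big((\rho L)^{11/15}\ln^4(\rho L)\big)\le G. \tag{8}$$

In particular $g^{j_0-1}\le G<g^{K'}$, so $j_0\le K'$. Thus rounds $i,\dots,j_0$ are all eligible for group $i$.

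After the algorithm has decided on a round, we toss an independent coin for each offer of that round. It succeeds with probability $1/g$. The input has two stages.

- In a round $j<j_0$ there is one offer. It consists of all groups $i\le\min\{j,J\}$, and its value is the sum of their $v_c(j)$, namely $\min\{j,J\}g^{j-1}$. If its coin fails, the input ends.
- From round $j_0$ on, each core cell $c$ has its own offer, of value $v_c(j)\ge1$. These offers continue until the coin of $c$ first fails or its eligible rounds end.

By (7), all offers are valid. They end before slot $3L$. For every eligible $j$, the event $E_{c,j}$ that $c$ is offered in round $j$ has probability $g^{1-j}$.

*Step 4: the online welfare.* Let $x_{c,j}$ be the accepted fraction of the round-$j$ offer containing $c$. Let $E_c$ be the event that $c$ is offered in its last eligible round. Given $E_{c,j}$, the event $E_c$ depends only on coins tossed after $x_{c,j}$ is chosen. Hence $\mathbb E[x_{c,j}\mid E_{c,j}]=\mathbb E[x_{c,j}\mid E_c]$. Capacity forces $\sum_jx_{c,j}\le1$, so

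$$\mathbb E[\mathrm{ALG}]=\sum_c\mu_c\,\mathbb E\Big[\sum_jx_{c,j}\Bigm|E_c\Big]\le\sum_c\mu_c=J. \tag{9}$$

*Step 5: the offline welfare.* Call an offer *final* if its coin fails. Final offers have disjoint core sets. Their total value $V$ satisfies

$$\mathbb E[V]=\epsilon\sum_iK_i\le J\ln\Lambda.$$

If the input ends before round $j_0$, then $V\le Y\le G$ and $\mathrm{OPT}\ge V$.

Now condition on reaching round $j_0$. Then $V=\sum_cV_c$, where $V_c\le G$ is the value of the final offer of $c$, or zero if there is none. The $V_c$ are independent. By (8), the conditional mean of $V$ is at most $Y\ln\Lambda\le G/\ln\Lambda$. If $V-V_c\le G$ for some $c$, then $V\le2G$ and all final offers fit together. Hence

$$\mathrm{OPT}\ge\sum_cV_c\,\mathbf 1[V-V_c\le G].$$

By independence and Markov's inequality, the right side has conditional mean at least $1-1/\ln\Lambda$ times that of $V$. Combining the two cases,

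$$\mathbb E[\mathrm{OPT}]\ge\Big(1-\frac1{\ln\Lambda}\Big)\mathbb E[V]\ge\epsilon\sum_iK_i-J. \tag{10}$$

*Step 6: counting eligible rounds.* Let $\phi=\epsilon/\ln g\le1$. If $K_i<K'$, then $v_c(i+K_i)>G$, and (7) gives $g^{K_i}>GRi\epsilon/2$. Therefore

$$g^{K'-K_i}\le\frac{16\ln(eLR)}{i\epsilon}\le\frac{32\ln L}{i\epsilon}\le\frac{960J}{i\phi}.$$

The resulting bound $g^{K'-K_i}\le960J/(i\phi)$ also holds when $K_i=K'$. Take logarithms, multiply by $\phi$, and use $\phi\ln(1/\phi)\le1/e$:

$$\epsilon(K'-K_i)\le\ln960+\ln(J/i)+1/e.$$

The average of $\ln(J/i)$ over $1\le i\le J$ is at most 1, so $\frac\epsilon J\sum_iK_i\ge K'\epsilon-8.3$. By (9) and (10), the competitive ratio is at least $K'\epsilon-9.3\ge\Psi_K(\Lambda)-10$. ∎

### E. Choosing the Batch Interval

Fix $L$, $R$ and $\rho$, and let $\theta$ range over the divisors of $L$. For small jobs in the range of Theorem 5, the optimal ratio is within 10 of

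$$\frac L\theta\left(1-\Lambda^{-\theta/L}\right).$$

This gives three regimes.

- If $\theta=O(L/\ln^2\Lambda)$, the optimal ratio is $\ln\Lambda\pm O(1)$, so batching gains at most a constant.
- If $\theta=sL/\ln\Lambda$, it is $\frac{1-e^{-s}}s\ln\Lambda\pm O(1)$.
- If $\theta\ln\Lambda/L\to\infty$, it is $(1-o(1))L/\theta\pm O(1)$.

As in [1], the benchmark also waits for the end of each batch. Jobs that expire while waiting are a separate cost, to be weighed against this gain.

## VI. Comparison with the Earlier Auction

### A. Dependence on the Window Is Necessary

Take $R=\theta=C_1=F_1=D_1=1$, with $1/\eta$ an integer. The auction of [1] charges a unit price below 1 until a slot is full. In batch 1, submit $1/\eta$ jobs of demand $\eta$ that need slots 1 and 2. All are accepted. In batch 2, submit $1/\eta$ jobs of demand $\eta$ that need slots $2,\dots,T$. All are blocked.

The ratio is $(T-1)/2$. Yet $k=O(\log T)$, whether $\sigma$ is the occupation rate of the auction or of the optimum. So Theorem 5 of [1] fails as stated. A different algorithm cannot avoid a dependence on $L$ either.

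**Theorem 6.** *Let $R=\rho=\theta=1$, $L=(b+1)2^b$ and $T=4L$, for an integer $b\ge1$. Every randomized batch algorithm has ratio at least $1+b/2$. This holds even for arbitrarily small jobs, and under the promise that the optimum occupies at least a quarter of all capacity.*

*Proof:* The input is a sequence of episodes. For an episode starting at slot $t$, draw $X\in\{0,\dots,b\}$ with $\Pr[X\ge j]=2^{-j}$. For $j=0,\dots,X$, batch $t+j$ contains small jobs of total demand 1. Each has unit valuation 1 and needs all of the $(b+1)2^j$ slots starting at $t+j$. A new episode starts when the last of these jobs ends, provided that at least $2L$ slots remain.

Each episode lasts at most $2L$ slots, and its last batch fills at least half of it. The episodes cover at least half of the horizon, so the promise holds.

All jobs of an episode use slot $t+b$. Given the past, the algorithm's expected gain in the episode is therefore at most $b+1$. The last batch has expected value $(b+1)\mathbb E[2^X]=(b+1)(1+b/2)$. Summing over episodes proves the claim. ∎

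### B. A Smaller Ratio under the Repaired Assumption

The proof in [1] needs the price of one full cell to exclude every job that uses it. It also adds the valuation lower bounds of different resources. Both steps are justified if (1) is replaced by

$$\sum_rF_r\sum_mN_{im}h^r_{im}\le B_i,\qquad B_i\le D_rh^r_{im}\ \text{ whenever }h^r_{im}>0. \tag{11}$$

We keep the notation $\rho=\max_rD_r/F_r$. Under (11), our ratio depends on neither $\sigma$ nor $R$, and it depends on $L$ only through $K$.

**Theorem 7.** *Suppose that values and bids are restricted to the range (11). Let $\delta>0$ and*

$$a>(1+\delta)\max\{1,\Psi_K(1+\rho/\delta)\}$$

*be rational. For small enough $\eta$, there is an $a$-competitive auction that is always feasible and truthful in expectation. In particular, if $k>2$ solves $k-1=\ln(k\rho/\sigma)$ with $0<\sigma\le1$, then every ratio above*

$$k'=\frac k{k-1}\max\left\{1,\;K\left(1-e^{-(k-1)/K}\right)\right\}$$

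*is attainable, and $k'<k$.*

*Proof:* For $c=(r,t)$ put $\omega_c=F_rC_r$. By (11), $B_i\ge\sum_c\omega_cf_{iS}(c)$. Also $B_i\le\rho\omega_cf_{iS}(c)$ whenever $f_{iS}(c)>0$.

Run Algorithm 1 with the given $a$ and $\delta$, with $H=P=\infty$, $\lambda=1+\delta$ and a large $M$. Use $\delta\omega_c$ as both the initial level and the discount of cell $c$. Lemmas 2–4 and Theorem 1 hold with the same proofs.

As in Lemma 5, each batch satisfies

$$(1+\delta)X\ge\sum_iu_i+\frac{1+\delta}a\sum_c(y'_c-y_c).$$

Hence $a\cdot\mathrm{ALG}\ge\sum_iu_i+\sum_c(\bar y_c-\delta\omega_c)$. Every schedule satisfies $B_i\le u_i+\sum_c(\bar y_c-\delta\omega_c)f_{iS}(c)$, so this sum is at least OPT.

For feasibility, suppose that the level of $c$ rises. Then some schedule with $x_{iS}>0$ uses $c$. Every cell that this schedule uses sells part of a lot, so its discounted price is nonnegative. The schedule has nonnegative surplus, so $(\pi_c-\delta\omega_c)f_{iS}(c)\le B_i$. Thus $\pi_c\le(\rho+\delta)\omega_c$, and levels never exceed $(1+1/M)(\rho+\delta)\omega_c$.

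By Lemma 4, (2) and (3), the total fractional load of a cell is at most

$$\frac{1+\delta}a\Big(\Psi_K(1+\rho/\delta)+\frac{2K+1}M\Big).$$

This is below 1 for large $M$. For small $\eta$, the rounding fits into the remaining capacity, as in Theorem 2.

Finally, let $\delta$ approach $1/(k-1)$, and note that $1+(k-1)\rho\le k\rho/\sigma=e^{k-1}$. This gives every ratio above $k'$. Both terms of the maximum in $k'$ are below $k-1$, so $k'<k$. ∎

The table evaluates the two formulas at $\sigma=1$, the case most favorable to [1].

| $\rho$ | $k$ | $k'$ for $K=16$ | $k'$ for $K=4$ |
|---|---|---|---|
| 2 | 2.7 | 2.5 | 2.2 |
| 10 | 4.9 | 4.3 | 3.1 |
| 1000 | 10.2 | 7.8 | 4.0 |

## VII. Conclusion

For small container jobs, clearing each batch as a market gives competitive ratio at most $K(1-\Lambda^{-1/K})+9$. The auction is truthful in expectation and runs in expected polynomial time. In the range of Theorem 5, no batch algorithm improves on it by more than an additive constant. Three questions remain open: (i) whether a deterministic truthful polynomial-time auction attains the same ratio; (ii) how far the demand condition (5) can be relaxed; and (iii) what the optimal ratio is outside the range of Theorem 5.
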